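# Kantorovich's criterion under a center condition alone: the two-step Newton method for holomorphic operators on Hilbert space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be holomorphic on a ball of radius $1/L_0$ in a complex Hilbert space, and let $L_0$ be a center-Lipschitz constant of $F'(x_0)^{-1}F'$ on that ball. We prove that the two-step Newton method and Newton's method converge from the center whenever $\beta L_0\le 1/2$, where $\beta$ bounds the first Newton step. For such operators the Lipschitz constant can therefore be removed from Kantorovich's criterion. The constant $1/2$ is optimal for every method, since beyond it the ball need not contain a solution. The two-step statement is false for real operators with a Lipschitz derivative. In the same holomorphic setting, the center-$\gamma_0$ condition alone gives convergence of the two-step method for $\beta\gamma_0\le 1/6$, which is within three percent of the necessary bound $3-2\sqrt2$.

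## 1. INTRODUCTION

Unless stated otherwise, $\mathcal X$ is a complex Hilbert space and $\mathcal Y$ is a complex Banach space. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. We seek a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F:U(x_0,R)\to\mathcal Y$ is holomorphic, $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le\beta$. Polynomial and analytic systems on $\mathbb C^N$ with the Hermitian norm, the usual objects of $\alpha$-theory, are of this kind. The two-step Newton method [13, 16] is

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n),\qquad n=0,1,2,\dots \tag{1.2}$$

Semilocal theorems use two kinds of information. A *center condition* compares $F'(x)$ with $F'(x_0)$ only. Examples are the center-Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\| \tag{1.3}$$

and the center-$\gamma_0$ condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le \frac1{(1-\gamma_0\|x-x_0\|)^2}-1. \tag{1.4}$$

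They guarantee that a solution exists when $\beta L_0\le1/2$ and $\beta\gamma_0\le3-2\sqrt2$, respectively [17]. The classical convergence theorems also need a *full condition*, which compares $F'$ at two variable points. Kantorovich [8] requires $\beta L\le1/2$ for a Lipschitz constant $L\ge L_0$. Smale's theory [14], as sharpened by Wang and Han [17, 18], requires $\beta\gamma\le3-2\sqrt2$ for some $\gamma\ge\gamma_0$. Versions for (1.2) are in [9, 13].

Many papers narrow the gap between existence and convergence by combining the two constants; see [2, 3, 4]. Our starting point [1] does this for (1.2) with $\gamma_0$ and $\gamma$. These criteria still deteriorate as the full constant grows. Theorems that use only a center condition, such as [6, 7], stop short of the existence threshold. The question behind this literature is whether the center constant can replace the full one outright.

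For holomorphic operators on a complex Hilbert space we prove the following.

* Under (1.3) on $U(x_0,1/L_0)$, method (1.2) converges whenever $\beta L_0\le1/2$ (Theorem 3.6). So the convergence threshold equals the existence threshold.
* Under (1.4) on $U(x_0,(1-1/\sqrt2)/\gamma_0)$, method (1.2) converges whenever $\beta\gamma_0\le1/6$ (Theorem 3.7). No $\gamma$-condition is assumed.
* Under the hypotheses of the first item, Newton's method obeys Kantorovich's error bounds with $L_0$ in place of $L$. There are also a one-sided version and an entrywise version for the maximum norm (Theorem 3.9).

We do not settle the case of general complex Banach spaces, nor the interval $1/6<\beta\gamma_0\le3-2\sqrt2$. Holomorphy cannot be dropped from Theorem 3.6 (Example 4.2).

The proof rests on one observation. For a holomorphic operator, $F'$ can vary quickly only in directions in which it is far from singular. We exploit this by measuring residuals in norms that change from iterate to iterate. That device comes from the theory of self-concordance [11]. The norms here are built from the defect operators of contraction theory [15]. The frozen second step of (1.2) needs in addition a three-point estimate in the spirit of Dieudonné's lemma [5].

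Section 2 treats the scalar estimates, Section 3 the convergence theorems and Section 4 the examples.

## 2. MAJORIZING SEQUENCES

After scaling to $L_0=1$, Kantorovich's majorizing function and sequence are

$$f(t)=\beta-t+\tfrac12t^2,\qquad t_0=0,\qquad t_{n+1}=t_n-f(t_n)/f'(t_n). \tag{2.1}$$

For $0<\beta\le1/2$ the sequence increases strictly to $t^*=1-\sqrt{1-2\beta}$, and $f(t_{n+1})=\frac12(t_{n+1}-t_n)^2$.

For (1.2) we use a sequence that adapts to the iterates through two parameters, $0<\theta\le1$ and $0\le\nu\le1$. The first will be the length of the Newton step relative to its bound. The second will measure how far that step is from the complex radial direction. Put

$$\omega(\theta,\nu)=\frac{2-\theta^2}8+\frac{\theta\nu}{19},\qquad m(\theta,\nu)=1-\frac\theta2-\omega(\theta,\nu)+\frac{3\theta\nu}{19}. \tag{2.2}$$

**LEMMA 2.1.** *Let $E,E_1,p$ be nonnegative continuous functions of $\tau\in[0,1]$ such that*

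$$\theta^2E_1\le\frac{1.06\,(1-\theta^2)}{(1-\tau/2)^2},\qquad p\le\frac{3}{52}\,\frac{\theta^2\nu\tau^2}{1-\tau/2},\qquad 1+E\le\frac{1+\frac32E_1+9p+3pE_1}{(1-p)^2}. \tag{2.3}$$

*Then*

$$\frac{\theta^2}4\int_0^1\tau\sqrt{1+E}\,d\tau\le\omega(\theta,\nu).$$

*Proof.* We have $p\le3/26$. Hence $(1-p)^{-2}\le1.28$ and, by convexity, $(1-p)^{-2}\le1+2.41p$. It follows that

$$E\le(1+\tfrac32E_1)(1+2.41p)+1.28(9+3E_1)p-1\le\tfrac32E_1+p\,(14+7.5E_1).$$

Since $\theta^2E_1\le4.24(1-\theta^2)$,

$$\theta^3(14+7.5E_1)\le\theta(32-18\theta^2)\le16.5.$$

We also have

$$\int_0^1\frac{2\tau\,d\tau}{(1-\tau/2)^2}=8(1-\log2)<2.46,\qquad\int_0^1\frac{2\tau^3\,d\tau}{1-\tau/2}=32\left(\log2-\tfrac23\right)<0.85.$$

Therefore

$$\int_0^12\tau\,\theta^2E\,d\tau\le1.5\cdot1.06\cdot2.46\,(1-\theta^2)+\tfrac3{52}\cdot0.85\cdot16.5\,\theta\nu\le4(1-\theta^2)+0.81\,\theta\nu.$$

Using $\sqrt{1+E}\le1+E/2$, the quantity to be estimated is at most

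$$\frac{\theta^2}8+\frac{4(1-\theta^2)+0.81\,\theta\nu}{16}\le\omega(\theta,\nu).\qquad\square$$

**LEMMA 2.2.** *The numbers $\omega$ and $m$ in (2.2) satisfy*

$$m\ge\tfrac38,\qquad \tfrac\theta2+\omega\le1,\qquad \omega(\theta+\omega)\le\min\{m,\tfrac12\}^2.$$

*Proof.* Put $\varepsilon=\theta\nu/19$, $\omega_0=(2-\theta^2)/8$ and

$$m_0=1-\frac\theta2-\omega_0=\frac{6-4\theta+\theta^2}8\ge\frac38.$$

Then $\omega=\omega_0+\varepsilon$ and $m=m_0+2\varepsilon$, which gives the first two claims. Direct expansion gives

$$m^2-\omega(\theta+\omega)=\tfrac12(1-\theta)^2+\varepsilon\,(4m_0-\theta-2\omega_0)+3\varepsilon^2.$$

This is nonnegative, because $4m_0\ge3/2$ and $\theta+2\omega_0\le5/4$. Finally $\theta+6\omega\le\frac{11}6+\frac6{19}<2.15$, so

$$\omega(\theta+\omega)=\tfrac15(5\omega)(\theta+\omega)\le\tfrac1{20}(\theta+6\omega)^2<\tfrac14.\qquad\square$$

The majorizing sequence for (1.2) will have the form

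$$\tfrac58\le r_1<1,\qquad 1-r_{n+1}=(1-r_n)\min\{m(\theta_n,\nu_n),\tfrac12\}. \tag{2.4}$$

When $r_1=5/8$, $\theta_n=1$ and $\nu_n=0$, it is the sequence that (1.2) produces for $f$ with $\beta=1/2$.

## 3. SEMILOCAL CONVERGENCE

We work under the following conditions.

**(H1)** $F$ is holomorphic on $U(x_0,R)\subset\mathcal X$, $F'(x_0)$ has a bounded inverse, and $\|F'(x_0)^{-1}F(x_0)\|\le\beta$ with $\beta>0$.

**(H2)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le1$ for all $x\in U(x_0,R)$.

Method (1.2) is affine invariant, so we may study it for

$$G(x)=R^{-1}F'(x_0)^{-1}F(x_0+Rx),\qquad x\in B:=U(0,1),$$

starting from $0$. Put $A(x)=I-G'(x)$. Since $A(0)=0$, the Schwarz lemma shows that (H2) is equivalent to

$$\|A(x)\|\le\|x\|\qquad(x\in B). \tag{3.1}$$

Thus (H2) is exactly (1.3) with $L_0=1/R$.

By (3.1), $G'(x)$ is invertible on $B$. Also $G$ is Lipschitz, so $G$ and $F$ extend continuously to the closed ball. Zeros on the boundary refer to this extension.

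We use the following Ostrowski-type representation. If $x,y,y+w\in B$ and $G(y)+G'(x)w=0$, then

$$G(y+w)=-\int_0^1\big(A(y+\tau w)-A(x)\big)w\,d\tau. \tag{3.2}$$

For $x\in B$ define the local norms

$$D_x(v)=\big(\|v\|^2-\|A(x)v\|^2\big)^{1/2},\qquad D_x^*(u)=\big(\|u\|^2-\|A(x)^*u\|^2\big)^{1/2}.$$

For $\|x\|\le t<1$, residuals are measured by

$$[b]_{x,t}=\sqrt{1-t^2}\ \sup_{u\ne0}\frac{|\langle b,u\rangle|}{D_x^*(u)}.$$

It follows from (3.1) that

$$\|v\|\le\frac{D_x(v)}{\sqrt{1-t^2}},\qquad [b]_{x,t}\le\|b\|\sqrt{\frac{1-t^2}{1-\|A(x)\|^2}}\le\|b\|. \tag{3.3}$$

Lemmas 3.1–3.5 assume only that $G$ is holomorphic on $B$ and satisfies (3.1). Part (a) of the first lemma is a form of the classical operator Schwarz–Pick inequality. We include its proof.

**LEMMA 3.1.** (a) *For $x,z\in B$ and $u,v\in\mathcal X$,*

$$|\langle(A(z)-A(x))v,u\rangle|\le\|z-x\|\,\frac{D_z(v)}{\sqrt{1-\|z\|^2}}\,\frac{D_x^*(u)}{\sqrt{1-\|x\|^2}}. \tag{3.4}$$

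(b) *Let $\|y\|\le r$ and $\|e\|\le1$. Then $D^*_{y+\sigma e}(u)^2/(1-(r+\sigma)^2)$ is nondecreasing for $0\le\sigma<1-r$.*

*Proof.* (a) Let $S$ be a holomorphic function on the unit disc whose values are contractions. By a dilation and a limit, we may assume that $S$ is holomorphic on the closed disc. Fix $0<|\eta|<1$ and put

$$k(\zeta)=\frac{(S(\zeta)-S(\eta))v}{\zeta-\eta},\qquad a^2=\frac{\|v\|^2-\|S(\eta)v\|^2}{1-|\eta|^2}.$$

For $\lambda\in\mathbb C$ and $v'\in\mathcal X$,

$$S(\zeta)\Big(\frac{\lambda v}{\zeta-\eta}+v'\Big)=\frac{\lambda S(\eta)v}{\zeta-\eta}+\big(\lambda k(\zeta)+S(\zeta)v'\big).$$

On the unit circle, $1/(\zeta-\eta)$ is orthogonal to holomorphic functions and has squared $L^2$ norm $1/(1-|\eta|^2)$. Taking $L^2$ norms, and bounding the value at $0$ of the last bracket by its $L^2$ norm, we get

$$\|\lambda k(0)+S(0)v'\|^2\le a^2|\lambda|^2+\|v'\|^2.$$

If $a=0$, then $k(0)=0$. Otherwise the map $(\lambda,v')\mapsto\lambda k(0)/a+S(0)v'$ is a contraction, and so is its adjoint. In either case

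$$|\langle k(0),u\rangle|\le a\,\big(\|u\|^2-\|S(0)^*u\|^2\big)^{1/2}.$$

This is the case $\xi=0$ of

$$|\langle(S(\eta)-S(\xi))v,u\rangle|^2\le\frac{|\eta-\xi|^2}{(1-|\xi|^2)(1-|\eta|^2)}\big(\|v\|^2-\|S(\eta)v\|^2\big)\big(\|u\|^2-\|S(\xi)^*u\|^2\big).$$

The fraction is invariant under automorphisms of the disc, so the inequality holds for every $\xi$.

The complex line through $x$ and $z$ meets $B$ in a disc $\{c+\rho\zeta e:|\zeta|<1\}$, where $\|e\|=1$, $c\perp e$ and $\rho^2=1-\|c\|^2$. Take $S(\zeta)=A(c+\rho\zeta e)$, and let $\xi,\eta$ correspond to $x,z$. The fraction then equals

$$\frac{\rho^2\|z-x\|^2}{(1-\|x\|^2)(1-\|z\|^2)},$$

and $\rho\le1$. This proves (3.4).

(b) Write $z=y+\sigma e$, $s=r+\sigma$ and $A=A(z)$. A dot denotes $d/d\sigma$. Letting the two points in (3.4) merge gives

$$|\langle\dot Av,u\rangle|\le \frac{D_z(v)D_z^*(u)}{1-s^2}.$$

Moreover $D_z(A^*u)^2=\langle AA^*(I-AA^*)u,u\rangle\le s^2D_z^*(u)^2$. Hence

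$$\frac d{d\sigma}D_z^*(u)^2=-2\operatorname{Re}\langle\dot AA^*u,u\rangle\ge-\frac{2s}{1-s^2}D_z^*(u)^2,$$

which is the assertion. $\square$

The next lemma takes the place of the Banach lemma on invertible operators. Its second part says that a correction can be long only in a direction in which (3.1) is nearly an equality.

**LEMMA 3.2.** *Let $\|x\|\le t<1$, $\lambda>0$, $G'(x)w=b$ and $[b]_{x,t}\le\lambda$. Then*

$$\|w\|\le\frac{D_x(w)}{\sqrt{1-t^2}}\le\frac\lambda{1-t}. \tag{3.5}$$

*If $w\ne0$, put $\theta=(1-t)\|w\|/\lambda$ and $g=\|A(x)w\|/\|w\|$. Then*

$$\theta^2\,\frac{t^2-g^2}{1-t^2}\le t\,(1-\theta^2). \tag{3.6}$$

*Proof.* Assume $w\ne0$. Let $e=w/\|w\|$ and $a=\max\{0,\operatorname{Re}\langle A(x)e,e\rangle\}$. Then $a\le g\le t$, and both $D_x(e)$ and $D_x^*(e)$ are at most $\sqrt{1-a^2}$. Thus

$$(1-a)\|w\|\le\operatorname{Re}\langle b,e\rangle\le\lambda\sqrt{\frac{1-a^2}{1-t^2}}. \tag{3.7}$$

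It follows that $D_x(w)\le\lambda(1+a)/\sqrt{1-t^2}$. Since $a\le t$, this gives (3.5).

By (3.7) and $a\le g$, we have $\theta^2\le\frac{(1+g)(1-t)}{(1-g)(1+t)}$. Therefore

$$\frac{1-\theta^2}{\theta^2}\ge\frac{2(t-g)}{(1+g)(1-t)}.$$

Together with $(t+g)(1+g)\le2t(1+t)$, this proves (3.6). $\square$

**LEMMA 3.3.** *Let $\|x\|\le t<1$, $\|y-x\|\le\ell$ and $G(y)+G'(x)w=0$. Suppose that $W>0$,*

$$D_x(w)\le W\sqrt{1-t^2}\qquad\text{and}\qquad\|y\|+W\le t_+<1.$$

*Then $x_+=y+w$ satisfies $\|x_+\|\le t_+$ and*

$$[G(x_+)]_{x_+,t_+}\le W\big(\ell+\tfrac12W\big).$$

*Proof.* By (3.3), $e=w/W$ has norm at most $1$. For $0\le\sigma\le W$ put $z=y+\sigma e$ and $s=t_+-W+\sigma$. Then $\|z\|\le s$ and $\|z-x\|\le\ell+\sigma$. Apply (3.4) with $x$ and $z$ interchanged, and then Lemma 3.1(b):

$$|\langle(A(z)-A(x))e,u\rangle|\le(\ell+\sigma)\frac{D_z^*(u)}{\sqrt{1-s^2}}\le(\ell+\sigma)\frac{D^*_{x_+}(u)}{\sqrt{1-t_+^2}}.$$

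Integrate over $\sigma$ and use (3.2). $\square$

These three lemmas are enough for Newton's method. In (1.2), however, the residual at $y_n$ is inverted by the derivative at $x_n$, so it must be estimated in the old norm. For this we need an upper bound on the growth of $D_z$ along the step.

**LEMMA 3.4.** *Let $q:B\to\mathcal X$ be holomorphic with $\|q(z)\|\le\|z\|$, and put*

$$E(z)=\frac{\|z\|^2-\|q(z)\|^2}{1-\|z\|^2}.$$

(a) *Let $\|x\|=t>0$, $z_1\in\mathbb Cx$ and $\|z_1-x\|\le s-t$, where $s<1$. Then*

$$E(z_1)\le\Big(\frac{s(1-t)}{t(1-s)}\Big)^2E(x).$$

(b) *Let $z=z_1+\eta\in B$ with $\eta\perp z_1$. Put $p=\|\eta\|^2/(1-\|z_1\|^2)$ and $E_1=E(z_1)$. Then*

$$1+E(z)\le\frac{1+\frac32E_1+9p+3pE_1}{(1-p)^2}.$$

*Proof.* (a) The function $\psi(\zeta)=q(\zeta x/t)/\zeta$ is holomorphic and bounded by $1$ on the unit disc, and

$$E(\zeta x/t)=\frac{|\zeta|^2}{1-|\zeta|^2}\big(1-\|\psi(\zeta)\|^2\big).$$

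Choose a unit vector $c$ with $\langle\psi(t),c\rangle=\|\psi(t)\|$. The function $\varphi=1-\operatorname{Re}\big(\langle\psi,c\rangle^2\big)$ is harmonic and nonnegative. It dominates $1-\|\psi\|^2$, with equality at $t$. For $|\zeta-t|\le s-t$, integrate Harnack's inequality $|\nabla\varphi|\le2\varphi/(1-|\zeta|^2)$ along the segment from $t$ to $\zeta$. This gives

$$\varphi(\zeta)\le\frac{(1+s)(1-t)}{(1-s)(1+t)}\,\varphi(t).$$

Since $|\zeta|\le s$ and $\varphi(t)=(1-t^2)E(x)/t^2$, the claim follows.

(b) Assume $\eta\neq0$. Let $\rho^2=1-\|z_1\|^2$, and choose a unit vector $c$ with $\langle q(z_1),c\rangle=\|q(z_1)\|$. On the unit disc define the harmonic function

$$\varphi(\zeta)=\rho^{-2}\Big(1-\operatorname{Re}\big(\langle q(z_1+\rho\zeta\eta/\|\eta\|),c\rangle^2\big)\Big).$$

With $r=\sqrt p$ we have

$$\varphi(\zeta)\ge1-|\zeta|^2,\qquad\varphi(0)=1+E_1,\qquad1+E(z)\le\frac{\varphi(r)}{1-p}.$$

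For $0<\lambda\le1$, the function $\varphi-(1-\lambda^2)$ is nonnegative on $|\zeta|<\lambda$. Hence $|\nabla\varphi(0)|\le2(E_1+\lambda^2)/\lambda$. The choice $\lambda=4r/(1+4p)\le1$ yields

$$r\,|\nabla\varphi(0)|\le\tfrac12E_1+2pE_1+8p.$$

The Poisson kernel satisfies

$$\frac{1-r^2}{1-2r\cos\alpha+r^2}\le\frac{1+2r\cos\alpha+r^2}{1-r^2}.$$

Integrating this against the Herglotz measure of $\varphi$ gives

$$(1-p)\varphi(r)\le(1+p)\varphi(0)+r|\nabla\varphi(0)|\le1+\tfrac32E_1+9p+3pE_1.\qquad\square$$

We can now carry out one full iteration.

**LEMMA 3.5.** *Let $5/8\le t<1$ and $\delta=1-t$. Suppose that*

$$\|x\|\le t,\qquad[G(x)]_{x,t}\le\tfrac12(1-t)^2. \tag{3.8}$$

*Then the points $y$ and $x_+$ obtained from $x$ by (1.2) lie in $B$, and $\|x_+-x\|\le\delta$. Moreover, (3.8) holds for $x_+$ with some $t_+$ satisfying $0<1-t_+\le\delta/2$.*

*Proof.* If $G(x)=0$, take $t_+=1-\delta/2$. So let $G(x)\ne0$.

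We may assume that $\|x\|=t$. Otherwise put $\xi_0=(t^2-\|x\|^2)^{1/2}$ and pass to the space $\mathcal X\oplus\mathbb C$, the point $(x,\xi_0)$ and the operator $(z,\xi)\mapsto(G(z),\xi-\xi_0)$. This preserves (3.1). The iterates keep the last coordinate $\xi_0$, and the quantities $[\,\cdot\,]$ of their residuals do not change.

*The first step.* By (3.5), we can write $y=x+\ell e$ with $\|e\|=1$, $\ell=\theta\delta/2$ and $0<\theta\le1$. Decompose $e=\kappa x/t+e_\perp$ with $e_\perp\perp x$, and put $\nu=\|e_\perp\|^2=1-|\kappa|^2$. Since $\operatorname{Re}\kappa\le1-\nu/2$,

$$\|y\|^2\le(t+\ell)^2-t\ell\nu.$$

Also $t/(t+\ell)\ge2t/(1+t)\ge10/13$. Hence

$$\|y\|\le t+\ell-\tfrac5{13}\ell\nu\le t+\delta\Big(\frac\theta2-\frac{3\theta\nu}{19}\Big). \tag{3.9}$$

*The residual at $y$.* Apply Lemma 3.4 to $q(z)=A(z)e$. Then $D_z(e)^2=(1-\|z\|^2)(1+E(z))$, and (3.6) reads $\theta^2E(x)\le t(1-\theta^2)$. For $0\le\tau\le1$ put

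$$z=x+\tau\ell e,\qquad z_1=x+\tau\ell\kappa x/t,\qquad\eta=\tau\ell e_\perp,\qquad s=t+\tau\ell.$$

We have

$$1-s\ge\delta\Big(1-\frac\tau2\Big),\qquad 1+s\ge\frac{13}8,\qquad\frac{s^2}t\le\frac{(1+t)^2}{4t}\le\frac{169}{160}<1.06.$$

Lemma 3.4(a) now gives the first inequality in (2.3). The second follows from $p\le\tau^2\ell^2\nu/(1-s^2)$ and $\delta\le3/8$. The third is Lemma 3.4(b). Therefore (3.2), (3.4) and Lemma 2.1 yield

$$[G(y)]_{x,t}\le\ell^2\int_0^1\tau\sqrt{1+E(z)}\,d\tau\le\delta^2\omega,\qquad\omega=\omega(\theta,\nu).$$

*The second step.* By (3.5), the correction $w=x_+-y$ satisfies $D_x(w)\le W\sqrt{1-t^2}$ with $W=\delta\omega$. Put

$$t_+=1-\delta\min\{m(\theta,\nu),\tfrac12\}.$$

By (3.9), (2.2) and Lemma 2.2, $\|y\|+W\le1-\delta\, m(\theta,\nu)\le t_+<1$. Lemmas 3.3 and 2.2 give $\|x_+\|\le t_+$ and

$$[G(x_+)]_{x_+,t_+}\le\tfrac12\delta^2\omega(\theta+\omega)\le\tfrac12(1-t_+)^2.$$

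Finally, $\|x_+-x\|\le\delta(\theta/2+\omega)\le\delta$. $\square$

The main result follows.

**THEOREM 3.6.** *Let $\mathcal X$ be a complex Hilbert space. Suppose that* (H1) *holds with $R=1/L_0$, that (1.3) holds on $U(x_0,R)$, and that*

$$h:=2\beta L_0\le1.$$

*Then the iterates (1.2) are well defined and stay in $U(x_0,R)$. The sequence $\{x_n\}$ converges to the only solution $x^*$ of (1.1) in $\overline U(x_0,R)$, and*

$$\|x_n-x^*\|\le2^{1-n}\,h^{3^n}R\qquad(n=0,1,2,\dots). \tag{3.10}$$

*Proof.* We work with $G$, so that $x_0=0$ and $\|G(0)\|\le h/2$.

*Step 1: the first iteration.* We have $\|y_0\|\le1/2$. By (3.1) and (3.2), $\|G(y_0)\|\le1/8$. Hence $\|x_1\|\le5/8$ and

$$\|G(x_1)\|\le\int_{1/2}^{5/8}r\,dr=\tfrac12\big(\tfrac38\big)^2.$$

By (3.3), the point $x_1$ satisfies (3.8) with $t=r_1=5/8$.

*Step 2: convergence.* By Lemma 3.5 and induction, all iterates lie in $B$, and each $x_n$ with $n\ge1$ satisfies (3.8) with some $t=r_n$. Moreover,

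$$\|x_{n+1}-x_n\|\le1-r_n\le\tfrac38\,2^{1-n}.$$

So $x_n\to x^*\in\overline B$, and $\|x_n-x^*\|\le2^{1-n}$ for all $n\ge0$. Since $\|G(x_n)\|\le2\|y_n-x_n\|\le1-r_n$, we get $G(x^*)=0$.

If $y^*\in\overline B$ were another zero, (3.1) would give

$$\|x^*-y^*\|\le\|x^*-y^*\|\int_0^1\|y^*+\tau(x^*-y^*)\|\,d\tau.$$

This is impossible, because the ball is strictly convex and the integral is less than $1$.

*Step 3: the rate.* For $h=1$, (3.10) is already proved. Let $h<1$. For $|\zeta|<1$ put

$$G_\zeta=G-G(0)+\zeta\,G(0)/h.$$

Steps 1 and 2 apply to $G_\zeta$. Its iterates $x_n(\zeta)$ are holomorphic in $\zeta$ and converge uniformly to a zero $x^*(\zeta)$. All of these vanish at $\zeta=0$. Thus $e_n(\zeta)=x_n(\zeta)-x^*(\zeta)$ is holomorphic and bounded by $2^{1-n}$.

Near the origin $G'$ is Lipschitz with bounded inverse. Taylor's formula therefore gives, for fixed $n$ and small $\zeta$,

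$$\|y_n(\zeta)-x^*(\zeta)\|=O(\|e_n(\zeta)\|^2),\qquad\|e_{n+1}(\zeta)\|=O(\|e_n(\zeta)\|^3).$$

By induction, $e_n$ vanishes at $0$ to order at least $3^n$. The Schwarz lemma gives $\|e_n(\zeta)\|\le2^{1-n}|\zeta|^{3^n}$. Taking $\zeta=h$ proves (3.10). $\square$

**THEOREM 3.7.** *Let $\mathcal X$ be a complex Hilbert space. Suppose that* (H1) *holds with $R=(1-1/\sqrt2)/\gamma_0$, that (1.4) holds on $U(x_0,R)$, and that*

$$h:=6\beta\gamma_0\le1.$$

*Then the conclusions of Theorem 3.6 hold with these values of $R$ and $h$.*

*Proof.* On $U(x_0,R)$, condition (1.4) implies (H2). So only Step 1 has to be replaced.

Scale so that $\gamma_0=1$, and let $g(r)=r^2/(1-r)$. The right side of (1.4) is $g'(\|x-x_0\|)$. Integrating as in Step 1, we obtain

$$\|y_0-x_0\|\le\tfrac16,\qquad\|x_1-y_0\|\le g(\tfrac16)=\tfrac1{30},\qquad\|x_1-x_0\|\le\tfrac15,$$

$$\|F'(x_0)^{-1}F(x_1)\|\le g(\tfrac15)-g(\tfrac16)=\tfrac1{60}.$$

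Put $t=1/(5R)=(2+\sqrt2)/5>5/8$. In terms of $G$ we then have

$$\|x_1\|\le t,\qquad\|G(x_1)\|\le\frac t{12},\qquad\|A(x_1)\|\le g'(\tfrac15)=\frac9{16}.$$

By (3.3),

$$[G(x_1)]_{x_1,t}\le\frac{4t}3\sqrt{\frac{1-t^2}{175}}.$$

The right side is at most $\frac12(1-t)^2$ exactly when $64t^2(1+t)\le1575(1-t)^3$. After substituting $t$, this becomes $47851\sqrt2\le67675$, which holds because $\sqrt2<1.41422$. So $x_1$ satisfies (3.8) with $r_1=t$, and Steps 2 and 3 apply unchanged. $\square$

**REMARK 3.8.** (a) Taking $R=2\beta$ in Theorem 3.6 gives a test with no Lipschitz constant of any kind. If $F$ is holomorphic on $U(x_0,2\beta)$ and $\|I-F'(x_0)^{-1}F'(x)\|\le1$ there, then (1.2) converges.

(b) Remark 3.4(c) of [1] treats (1.3) by setting $\gamma_0=L_0/2$ and $\gamma=L/2$. In that notation Theorem 3.6 reads $\beta\gamma_0\le1/4$, whatever the value of $\gamma$.

(c) Theorem 3.6 does not follow by estimating $G''$ and applying a majorant theorem. The Schwarz–Pick bound $\|G''(x)\|\le1/(1-\|x\|^2)$ leads in that way only to $\beta L_0\le\log\cosh1=0.433\ldots$ Example 4.3 shows that no better bound of the form $\|G''(x)\|\le L(\|x\|)$ can reach $1/2$ by that route.

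We end the section with the single-step method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$. Here the classical majorizing sequence itself survives. We state the result for $G$; the general case follows by scaling.

**THEOREM 3.9.** *Let $G$ be holomorphic on the open unit ball $B$ of $\mathcal X$, with $G'(0)=I$ and $\|G(0)\|\le\beta$, where $\beta>0$. Put $A=I-G'$. Assume one of the following.*

(a) *$\mathcal X$ is a complex Hilbert space, $\|A(x)\|\le1$ on $B$, and $\beta\le1/2$.*

(b) *$\mathcal X$ is a complex Hilbert space, $\operatorname{Re}\langle G'(x)v,v\rangle\ge0$ for all $x\in B$ and $v\in\mathcal X$, and $\beta<2\log2-1$.*

(c) *$\mathcal X=\mathbb C^N$ with the maximum norm, $\sum_j\sup_B|A_{ij}|\le1$ for every $i$, and $\beta\le1/2$.*

*Define $t_n$ by (2.1), with $f(t)=\beta+t-2\log(1+t)$ in case* (b), *and let $t^*=\lim t_n$. Then Newton's iterates from $0$ stay in $B$ and converge to a zero $x^*\in\overline B$, with*

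$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n.$$

*Proof.* In each case $f$ is convex and decreasing on $[0,1]$, and $t_n$ increases strictly to its zero $t^*\le1$, with $t^*<1$ in case (b). It suffices to prove the bound on the steps. Write $t=t_n$, $t_+=t_{n+1}$, $W=t_+-t$ and $w=x_{n+1}-x_n$. For $0\le\sigma\le W$ put $z=x_n+\sigma w/W$ and $s=t+\sigma$.

(a) We show by induction that $\|x_n\|\le t_n$ and $[G(x_n)]_{x_n,t_n}\le f(t_n)$. This holds for $n=0$. If it holds for $n$, then (3.5) gives $\|w\|\le D_{x_n}(w)/\sqrt{1-t^2}\le W$. Lemma 3.3 with $\ell=0$ bounds the next residual by $W^2/2=f(t_+)$.

(b) Put $H_x(v)=\operatorname{Re}\langle G'(x)v,v\rangle$ and $k(t)=-f'(t)=(1-t)/(1+t)$. The Cayley transform $S=2(I+G')^{-1}-I$ is holomorphic, contractive and zero at $0$. So it satisfies (3.1). We have

$$G'(z)-G'(x)=-2(I+S(z))^{-1}(S(z)-S(x))(I+S(x))^{-1}.$$

If $v=(I+S(x))v'$, then $H_x(v)=\|v'\|^2-\|S(x)v'\|^2$, and the same identity holds with $S(x)^*$ in place of $S(x)$. Applying (3.4) to $S$ therefore gives

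$$|\langle(G'(z)-G'(x))v,u\rangle|\le\frac{2\|z-x\|\sqrt{H_x(v)H_z(u)}}{\sqrt{(1-\|x\|^2)(1-\|z\|^2)}}. \tag{3.11}$$

In particular, the derivative of $z\mapsto H_z(u)$ in any unit direction is at most $2H_z(u)/(1-\|z\|^2)$ in modulus. It follows that $H_x(v)\ge k(\|x\|)\|v\|^2$.

The induction hypothesis is now

$$\|x_n\|\le t,\qquad|\langle G(x_n),u\rangle|\le f(t)\sqrt{H_{x_n}(u)/k(t)}\quad\text{for all }u.$$

Taking $u=w$ gives $k(t)\|w\|^2\le H_{x_n}(w)\le k(t)W^2$. By the derivative bound, $H_z(u)/k(s)$ is nondecreasing in $\sigma$. So (3.2) and (3.11) give the hypothesis at $x_{n+1}$, with the constant

$$\int_0^W\frac{2\sigma\sqrt{k(t)k(s)}}{\sqrt{(1-t^2)(1-s^2)}}\,d\sigma=\int_0^W\big(k(t)-k(s)\big)\,d\sigma=f(t_+).$$

(c) Suppose that $\|x_n\|\le t$ and $\|w\|\le W$, which is true for $n=0$. Let $M_{ij}=\sup_B|A_{ij}|$. For $M_{ij}\ne0$ put $\varphi(\sigma)=A_{ij}(z)/M_{ij}$. The Schwarz lemma gives $|\varphi|\le s$.

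A holomorphic function $g$ bounded by $1$ on the polydisc satisfies $\sum_j(1-|z_j|^2)|\partial_jg|\le1-|g|^2$; see [12]. Hence

$$|\dot\varphi|\le\frac{1-|\varphi|^2}{1-s^2}\le\frac{1-|\varphi|}{1-s}.$$

This inequality shows that the last quotient is nondecreasing in $\sigma$. So $|\dot\varphi|\le(1-|\varphi(W)|)/(1-t_+)$ throughout. By (3.2),

$$|G_i(x_{n+1})|\le\frac{W^2}{2(1-t_+)}\Big(1-\sum_j|A_{ij}(x_{n+1})|\Big).$$

The bracket is positive. Now read the Newton equation at $x_{n+1}$ in a row where the correction has largest modulus. This gives

$$\|x_{n+2}-x_{n+1}\|\le\frac{W^2}{2(1-t_+)}=t_{n+2}-t_{n+1}.\qquad\square$$

The hypothesis in (c) can be checked from one interval enclosure of the Jacobian over a complex polydisc. This is the kind of data used in Moore's existence test [10].

## 4. NUMERICAL EXAMPLES

**EXAMPLE 4.1 (sharpness).** Let $\mathcal X=\mathbb C$ and $x_0=0$.

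The function $F(z)=\beta-z+L_0z^2/2$ satisfies (1.3). If $\beta L_0>1/2$, its zeros are nonreal and have modulus $\sqrt{2\beta/L_0}>1/L_0$. So the ball contains no solution, and the iterates, being real, cannot converge to a zero. The constant in Theorems 3.6 and 3.9(a), (c) is therefore optimal.

The function $G(z)=2\log(1+z)-z-\beta$ has $\operatorname{Re}G'>0$ on the unit disc, so it is injective there. By symmetry, any zero in the disc is real. There is none if $\beta\ge2\log2-1$. The constant in Theorem 3.9(b) is therefore optimal too.

The function $F(z)=\beta-z+\gamma_0z^2/(1-\gamma_0z)$ satisfies (1.4). If $3-2\sqrt2<\beta\gamma_0<3+2\sqrt2$, its zeros are nonreal and satisfy

$$|\gamma_0z|^2=\beta\gamma_0/2>(1-1/\sqrt2)^2.$$

So the constant $1/6=0.1666\ldots$ in Theorem 3.7 cannot be raised above $3-2\sqrt2=0.1715\ldots$ This function also satisfies the $\gamma$-condition for every $\gamma\ge\gamma_0$. Hence the entries for $\gamma_0/\gamma=0.99$ and $0.999$ in Table 1 of [1], which allow $\beta\gamma_0>0.174$, cannot be sufficient conditions as printed.

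**EXAMPLE 4.2 (holomorphy is needed).** On the real interval $(-1,1)$ let

$$G(x)=x-\frac12-\int_0^xA(s)\,ds,\qquad A(s)=\min\Big\{s,\ \frac{25}8-4s\Big\}.$$

Then $|A(s)|\le|s|$, so $L_0=1$, $\beta=1/2$ and $L=4$. Starting from $0$, method (1.2) gives

$$y_0=\tfrac12,\qquad x_1=\tfrac58,\qquad y_1=\tfrac{13}{16},\qquad x_2=\tfrac58.$$

Thus $x_n=5/8$ for all $n\ge1$, although $G(5/8)=-9/128\ne0$.

**EXAMPLE 4.3.** Let $\mathcal X=\ell^2$, let $K$ be any unitary operator, and let $\|b\|=\beta$. On the unit ball consider

$$G(x)=x-b-K\Big(\frac{x_k^{\,k+1}}{k+1}\Big)_{k\ge1}.$$

Here $A(x)=K\operatorname{diag}(x_k^{\,k})$, so (3.1) holds. Theorems 3.6 and 3.9(a) give convergence for every $K$ and every $\beta\le1/2$.

Smale's constant at $0$ is $\gamma=\sup_k(k+1)^{-1/k}=1$. Condition (1.4) forces $\gamma_0\ge1/2$. Any bound $\|G''(x)\|\le L(\|x\|)$ must satisfy $L(r)\ge\max\{1,2r\}$.

Kantorovich's theorem needs $\beta\le r-L(r)r^2/2$ for some $r\le1$. The majorant criteria of [9, 17] need $\beta\le r-\int_0^r(r-u)L(u)\,du$ for some $r\le1$. Table 1 lists the resulting limits.

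| Criterion | Admissible $\beta$ |
|---|---|
| $\beta\gamma\le3-2\sqrt2$, with Smale's $\gamma$ | below $0.172$ |
| Any criterion implying $\beta\gamma_0\le3-2\sqrt2$ | below $0.344$ |
| Kantorovich's theorem on the best ball | below $0.385$ |
| The majorant criterion with the best $L(r)$ | below $0.475$ |
| Theorem 3.6 | all $\beta\le0.5$ |

TABLE 1. Ranges of $\beta$ in Example 4.3.

The last range cannot be enlarged. For $K=I$ and $b=(\beta,0,0,\dots)$, the first coordinate is the quadratic equation of Example 4.1.

## 5. CONCLUSION

For holomorphic operators on a complex Hilbert space, the center-Lipschitz data that guarantee a solution also guarantee that Newton's method and the two-step Newton method find it. No other iteration can have a weaker criterion in terms of these data. Under the center-$\gamma_0$ condition alone, the best constant for the two-step method in this setting lies between $1/6$ and $3-2\sqrt2$. Its exact value remains open, as does the validity of Theorem 3.6 in arbitrary complex Banach spaces.
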